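# The Energy Cost of Densification in a Two-Tier Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding small cells to a heterogeneous network forces the macro cell to spend energy on keeping a carrier usable. We determine this cost in the two-tier Stackelberg game of Haddad, Wiecek, Habachi and Hayel, with $F$ small cells, $K\ge2$ carriers and independent Rayleigh fading. In that game powers are uncapped, small cells do not interfere with one another, and all of them hear the macro cell through the same gain on each carrier. We show that the macro cell's equilibrium energy efficiency is of order $(\log K)/T$ in probability, uniformly in $F$ and $K$, where $\prod_{j<K}(1+T/j)=\max(F,K)$. When $K\to\infty$ we obtain the exact constant: the small cells act like a circuit power proportional to $T-1$. For fixed $K$ the efficiency decays as $F^{-1/(K-1)}$, and we find its limit law. Finally, let $F\to\infty$ with $F\ge K^{1+\delta}$ for a fixed $\delta>0$. The probability that the simultaneous game has a pure Nash equilibrium then tends to one if $K\gg\log F$ and to zero if $K\ll\log F$, with a Poisson law in between.

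## I. Introduction

Small cells reuse the spectrum of the macro cell above them, and they can be added much more easily than carriers. An operator therefore needs to know how much energy densification costs the macro cell, and how much spectrum would offset that cost.

Haddad, Wiecek, Habachi and Hayel [1] model the two tiers as a hierarchical game with the bits-per-joule utility of [2]. They rank the small cells by the ratio of their two largest channel gains and give a procedure for computing an equilibrium. They assume at least as many carriers as players. We ask what happens to their equilibrium when this assumption is removed.

Several works are close to this question. Meshkati et al. [3] found the best responses for this utility, showed that pure Nash equilibria can fail to exist, and computed the probability of failure for two users and two carriers. Hierarchy on one carrier was studied in [4]. The closest work is [5], which treats one follower. It shows that the leader may raise its power to drive the follower away and needs only its two best carriers. It also bounds the probability that the two players share a carrier. The many-user hierarchy of [6] again has at least as many carriers as players. Pure equilibria of large random channel selection games with rate-based utilities are studied in [7]. The energy efficiency of dense networks has been analyzed by stochastic geometry [8] and by mean-field games [9]. To our knowledge, no scaling law in the number of followers was known for the game of [1].

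In this paper we obtain such a law under independent Rayleigh fading, for every relative growth of $F$ and $K$. The macro cell's cost is set by the few small cells that are hardest to drive off its carrier. We then compare the hierarchical equilibrium with the Nash benchmark used in [1], and we examine how the result depends on the common interference gain.

## II. System Model

We use the dense two-tier model of [1]. Player $0$ is the macro cell, players $i=1,\dots,F$ are the small cells, and there are $K\ge2$ carriers. Player $n$ chooses powers $p_n^k\ge0$, with no upper limit. With the noise variance normalized to one, the signal-to-interference-plus-noise ratios (SINRs) on carrier $k$ are

$$
\gamma_0^k=\frac{g_0^kp_0^k}{1+\sum_{i=1}^Fh_i^kp_i^k},\qquad
\gamma_i^k=\frac{g_i^kp_i^k}{1+h_0^kp_0^k}. \tag{1}
$$

The gains are independent exponential random variables, known to the players, with fixed positive means

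$$
\mathbb E g_0^k=a,\qquad \mathbb E h_0^k=b,\qquad \mathbb E g_i^k=1,\qquad \mathbb E h_i^k=\beta .
$$

Logarithms are natural. We write "w.h.p." for "with probability tending to one", and $X\sim_PY$ when $X/Y\to1$ in probability.

## III. Network Energy-Efficiency Analysis

With rates normalized to one, the utility of player $n$ is

$$
u_n=\frac{\sum_kf(\gamma_n^k)}{\sum_kp_n^k},
$$

and a silent player has utility zero. We assume throughout:

**(A)** The function $f$ is continuously differentiable and increasing, first strictly convex and then strictly concave, with $f(0)=f'(0)=0$ and $f(\infty)=1$.

The usual choice $f(x)=(1-e^{-x})^M$, $M\ge2$, satisfies (A). For $c\ge0$ define

$$
\Phi(c)=\max_{x>0}\frac{f(x)}{x+c}.
$$

This is the best efficiency of an isolated single-carrier link with unit gain and circuit power $c$ (see, e.g., [10]).

The function $(x+c)f'(x)-f(x)$ starts at zero, increases, and then decreases to $-1$. Hence the maximizer $x_c$ is the unique positive root of

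$$
(x+c)f'(x)=f(x). \tag{2}
$$

Put $\gamma^*=x_0$, and note that $x_c\ge\gamma^*$. It follows that, for $c\le c'$,

$$
\frac{f(\gamma^*)}{\gamma^*+c}\le\Phi(c)\le\frac1{\gamma^*+c},\qquad
\Phi(c)\ge\Phi(c')\ge\frac{f(x_c)}{x_c+c'}\ge\frac{\gamma^*+c}{\gamma^*+c'}\,\Phi(c). \tag{3}
$$

Also $c\,\Phi(c)\to1$ as $c\to\infty$, because $f(\infty)=1$.

## IV. The Game Theoretic Formulation

### A. The non-cooperative game problem

When all players move together, a pure Nash equilibrium is a power profile from which no single player gains by deviating. Let $N$ be the number of these equilibria. Let $U^{NE}$ be the largest macro cell utility among them, with $U^{NE}=0$ if $N=0$.

### B. The hierarchical game formulation

In the hierarchical game the macro cell commits to its power vector and each small cell plays a best response. As in the procedure of [1], ties are resolved in the leader's favor. Let $U$ be the leader's optimal utility. Lemma 2 in the Appendix shows that $U$ is attained with the leader on one carrier. We call such an equilibrium *single-band*.

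## V. Sparse Network Model

The sparse model of [1] drops the sum from the denominator of $\gamma_0^k$. By [1, Prop. 1], the macro cell then uses its best carrier at SINR $\gamma^*$. Its utility is

$$
U^{sp}=\Phi(0)\max_kg_0^k\ \sim_P\ a\,\Phi(0)\log K\qquad(K\to\infty).
$$

We measure the cost of densification against this value.

## VI. Dense Network Model

Define

$$
\theta_i^k=\frac{g_i^k}{\max_{j\ne k}g_i^j}.
$$

If the macro cell uses only carrier $k$, with power $p$, then small cell $i$ uses that carrier exactly when $\theta_i^k>1+h_0^kp$. By Lemma 3,

$$
q(t):=\mathbb P(\theta_i^k>t)=\prod_{j=1}^{K-1}\frac j{j+t}.
$$

This probability appears, as a Beta function, in [5, Prop. 6]. We define the *clearing level* $T\ge1$ and the *clearing cost* $c\ge0$ by

$$
\prod_{j=1}^{K-1}\Bigl(1+\frac Tj\Bigr)=\max(F,K),\qquad c=\frac ab\,(T-1). \tag{4}
$$

Thus $T$ is the smallest $t\ge1$ with $Fq(t)\le1$. Comparing a sum with an integral gives, for $t\ge1$,

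$$
\log\frac1{q(t)}=K\log\Bigl(1+\frac tK\Bigr)+t\log\Bigl(1+\frac Kt\Bigr)+O(\log(1+t)). \tag{5}
$$

The asymptotics of $T$ used below for $K\to\infty$ follow from (5) and the monotonicity of $q$.

### A. A growing number of carriers

**Proposition 1.** *Let $K\to\infty$, and let $F=F(K)\ge1$ be arbitrary. Then*

$$
U\sim_P a\,\Phi(c)\log K .
$$

*Suppose also that $\log F/\log K\to\alpha<\infty$, so that $c\to\bar c=(a/b)\max(\alpha-1,0)$. Then at any single-band equilibrium the macro cell's carrier $k$ satisfies, in probability,*

$$
\gamma_0^k\to x_{\bar c},\qquad
\frac{g_0^k}{a\log K}\to\frac{x_{\bar c}}{x_{\bar c}+\bar c},\qquad
\frac{h_0^k}{b\log K}\to\frac{\bar c}{x_{\bar c}+\bar c}.
$$

The utility has no fixed energy term, yet the small cells create one. For $K\to\infty$, three consequences follow.

1. Densification is asymptotically free, meaning $U\sim_PU^{sp}$, if and only if $\limsup\log F/\log K\le1$. On the logarithmic scale, the assumption $K\ge F+1$ of [1] is exactly this boundary.
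2. When $1<\alpha<\infty$, the macro cell gives up a fixed fraction of its best direct gain to obtain a carrier on which it interferes strongly. The reduction to two best carriers in [5] therefore fails with many followers.
3. Constant efficiency needs far fewer carriers than small cells. If $\log K\sim z\sqrt{\log F}$ with $z>0$ fixed, then $T\sim z^{-2}\log K$ and $U\to bz^2$ in probability. This limit does not involve the mean direct gain $a$.

### B. A fixed number of carriers

For each $k$, let $A_{k,1}<A_{k,2}<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $S_{k,n}$ be the partial sums of i.i.d. positive variables with tail $(1+y/\beta)^{-K}$, with $S_{k,0}=0$. Take all these sequences independent of each other and of the macro cell's gains.

**Proposition 2.** *Fix $K\ge2$, put $d=K-1$, and let $F\to\infty$. Then $(d!\,F)^{1/d}\,U$ converges in distribution to*

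$$
V=\max_{k\le K}\ \max_{n\ge0}\ h_0^k\,A_{k,n+1}^{1/d}\,f\!\left(\frac{g_0^k}{\gamma^*h_0^kS_{k,n}}\right),
$$

*where the last factor is $1$ for $n=0$. Almost surely $0<V<\infty$. At a single-band equilibrium, the number of small cells sharing the macro cell's carrier is bounded in probability.*

So the macro cell drives away all but a bounded number of the roughly $F/K$ small cells that prefer its carrier.

**Corollary 1.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,f,a,b,\beta)$ such that, for all $K\ge2$ and $F\ge1$,*

$$
\mathbb P\left(\frac{\log K}{CT}\le U\le\frac{C\log K}{T}\right)\ge1-\varepsilon .
$$

### C. Comparison with the non-cooperative game

Put $\Lambda=K\gamma^*/(\gamma^*+c)$.

**Proposition 3.** *Let $F\to\infty$ and $K=K(F)\ge2$, with $F\ge K^{1+\delta_0}$ for a fixed $\delta_0>0$.*

1. *If $\Lambda\to\lambda\in[0,\infty)$, then $N$ converges in distribution to a Poisson variable of mean $\lambda$.*
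2. *If $\Lambda\to\infty$, then $N\sim_P\Lambda$ and*
$$
U^{NE}\sim_P a\,\frac{f(\gamma^*)}{\gamma^*+c}\,\log\Lambda .
$$

In this range a pure equilibrium exists w.h.p. if $\log F=o(K)$, and w.h.p. none exists if $K=o(\log F)$. In between, suppose that

$$
\frac{\log F}K\to(1+\tau)\log(1+\tau)-\tau\log\tau,\qquad 0<\tau<\infty .
$$

Then $T/K\to\tau$, and the probability of existence tends to $1-e^{-\gamma^*b/(a\tau)}$.

Propositions 1 and 3 also give the value of moving first. If $F=K^{\alpha+o(1)}$ with $\alpha>1$, then $U/U^{NE}$ tends in probability to $(\gamma^*+\bar c)\Phi(\bar c)/f(\gamma^*)$. If $\log F=K^{y+o(1)}$ with $0<y<1$, the limit is $1/((1-y)f(\gamma^*))$.

### D. Independent interference gains

In (1), all small cells hear the macro cell through the same gain $h_0^k$. For fixed $K$, the next result shows how much this matters.

**Proposition 4.** *In $\gamma_i^k$, replace $h_0^k$ by $H_i^k$. Let the $H_i^k$ be independent of the other gains and i.i.d., with a fixed Gamma law of shape $\mu>0$ (Nakagami fading). Fix $K\ge2$ with $\mu\ne K-2$, and put $\nu=\min(\mu+1,K-1)$. As $F\to\infty$, both $F^{1/\nu}U$ and its reciprocal are bounded in probability.*

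The exponent of Proposition 2 thus persists when $\mu>K-2$. When $\mu<K-2$, small cells in a deep fade from the macro cell become the obstacle. With independent Rayleigh interference gains, for instance, $U$ is of order $F^{-1/2}$ for every fixed $K\ge4$.

## VII. Numerical Illustrations

Take $f(x)=(1-e^{-x})^{100}$, $a/b=10$ and $F=K^{\alpha+o(1)}$. The table evaluates the limits in Propositions 1 and 3. These values are not simulations, and we claim no rate of convergence.

| $\alpha$ | $\bar c$ | Macro SINR | $U/U^{sp}$ | $U/U^{NE}$ |
|---|---|---|---|---|
| $\le1$ | 0 | 6.47 | 1 | not covered |
| 1.1 | 1 | 6.64 | 0.87 | 1.00 |
| 2 | 10 | 7.47 | 0.41 | 1.04 |
| 11 | 100 | 9.30 | 0.068 | 1.13 |

At these densities, commitment recovers only a small part of the loss. At exponential densities the Nash benchmark may not exist. For $F=4^K$ we have $\tau=1$, and the probability of a pure equilibrium tends to about $0.48$.

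## VIII. Conclusion

Under independent Rayleigh fading, the clearing level $T$ determines the macro cell's cost of densification in the game of [1]. With many carriers this cost takes the form of a circuit power. With a fixed number it produces the decay $F^{-1/(K-1)}$. For $F\ge K^{1+\delta_0}$, the same quantity places the threshold for pure Nash equilibria at $K$ of order $\log F$. Interference between small cells and limits on transmit power are outside this analysis.

## References

[1] M. Haddad, P. Wiecek, O. Habachi and Y. Hayel, "A game theoretic analysis for energy efficient heterogeneous networks," arXiv:1310.3883, 2013.

[2] D. Goodman and N. Mandayam, "Power control for wireless data," *IEEE Personal Commun.*, vol. 7, no. 2, 2000.

[3] F. Meshkati, M. Chiang, H. V. Poor and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multicarrier CDMA systems," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 6, 2006.

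[4] S. Lasaulce, Y. Hayel, R. El Azouzi and M. Debbah, "Introducing hierarchy in energy games," arXiv:0903.2966.

[5] M. Haddad, P. Wiecek, O. Habachi and Y. Hayel, "On the two-user multi-carrier joint channel selection and power control game," arXiv:1408.4178.

[6] P. Wiecek, M. Haddad, O. Habachi and Y. Hayel, "Toward fully coordinated multi-level multi-carrier energy efficient networks," arXiv:1502.01157.

[7] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

[8] E. Björnson, L. Sanguinetti and M. Kountouris, "Deploying dense networks for maximal energy efficiency: Small cells meet massive MIMO," arXiv:1505.01181.

[9] S. Samarakoon, M. Bennis, W. Saad, M. Debbah and M. Latva-aho, "Ultra dense small cell networks: Turning density into energy efficiency," arXiv:1603.03682.

[10] S. M. Betz and H. V. Poor, "Energy efficient communications in CDMA networks: A game theoretic analysis considering operating costs," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

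## Appendix

We begin with four lemmas. Throughout, $d=K-1$. The letter $C$ and all implied constants depend only on $f$, on the laws of the gains, and on $K$ when $K$ is fixed. Note that $\gamma^*+c$ is of order $T$. Hence $\Phi(c)$ is of order $1/T$ and $\Lambda$ is of order $K/T$.

The first lemma is [3, Prop. 1], with ties made explicit.

**Lemma 1.** *Fix the powers of all players except $n$, and let $J^k$ be the noise plus interference of player $n$ on carrier $k$. Its best responses are exactly the vectors that reach SINR $\gamma^*$ on a nonempty set of carriers maximizing $g_n^k/J^k$ and vanish elsewhere.*

*Proof.* The utility is the average of $(g_n^k/J^k)f(\gamma_n^k)/\gamma_n^k$ over the active carriers, weighted by $p_n^k$. The unique maximizer of $f(x)/x$ is $\gamma^*$. ∎

Define

$$
w_i^k=\frac{h_i^k}{g_i^k},\qquad
\eta^k(t)=\sum_iw_i^k\,\mathbf 1\{\theta_i^k>t\},\qquad
\rho_k=\frac{g_0^k}{h_0^k},\qquad
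W_k=\frac{g_0^k}a+\frac{h_0^k}b .
$$

To a carrier $k$ and a power $p>0$ we associate

$$
t=1+h_0^kp,\qquad \Gamma=\Gamma^k(p)=\frac{g_0^kp}{1+\gamma^*t\,\eta^k(t)} .
$$

The single-band property in the next lemma is stated in [1]. We include an argument that also covers multi-band deviations of the leader.

**Lemma 2.** $U=\max_k\max_{p>0}f(\Gamma^k(p))/p$.

*Proof.* Take any leader vector and put $t_j=1+h_0^jp_0^j\ge1$. If $\theta_i^k>t_k$, then $g_i^k/t_k>g_i^j\ge g_i^j/t_j$ for all $j\ne k$. By Lemma 1, cell $i$ uses carrier $k$ and causes interference $\gamma^*t_kw_i^k$. Thus $\gamma_0^k\le\Gamma^k(p_0^k)$ on each active carrier. The leader's utility is a weighted average of the ratios $f(\gamma_0^k)/p_0^k$, which gives the upper bound.

If the leader uses only $k$ and indifferent cells leave $k$, its SINR equals $\Gamma^k(p)$. The function $f(\Gamma^k(p))/p$ is positive and upper semicontinuous. It is at most $f(g_0^kp)/p$, which vanishes at $0$ and at $\infty$. So the maximum is attained. ∎

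The definitions give two relations that we use repeatedly:

$$
\Gamma+\frac ab(t-1)\le apW_k,\quad\text{with equality if }\eta^k(t)=0, \tag{6}
$$

$$
\frac{f(\Gamma)}p=\frac{f(\Gamma)}{\Gamma}\cdot\frac{g_0^k}{1+\gamma^*t\,\eta^k(t)} . \tag{7}
$$

Each $W_k$ is Gamma$(2,1)$. It is independent of $\rho_k$, because the sum and the ratio of two i.i.d. exponentials are independent. We also use the standard fact that the maximum of $n$ i.i.d. unit exponentials, or of $n$ i.i.d. Gamma$(2,1)$ variables, is $\sim_P\log n$.

Let

$$
m(t)=-\frac{tq'(t)}{q(t)}=\sum_{j=1}^d\frac t{j+t}.
$$

The function $m$ increases, $m(t)/t$ decreases, and $\log K-1\le m(t)\le d$ for $t\ge1$.

**Lemma 3.** *For $t\ge1$ and $y\ge0$,*

$$
\mathbb P(\theta_i^k>t,\ w_i^k>y)=\int_0^\infty e^{-z}(1-e^{-z/t})^d\,e^{-yz/\beta}\,dz, \tag{8}
$$

*which equals $\prod_{j\le d}j/(j+t)$ at $y=0$. Moreover, fix $k$ and $u\ge1$, and put $n=Fq(u)$. With probability at least $1-\sum_{r\ge0}e^{-2^rn/64}$,*

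$$
t\,\eta^k(t)\ge\frac{\beta un}{100\,(1+m(u))}\qquad\text{for all }t\in[1,u]. \tag{9}
$$

*Proof.* Conditioning on $g_i^k=z$ gives (8). At $y=0$, the substitution $v=e^{-z/t}$ gives $t\int_0^1v^{t-1}(1-v)^d\,dv$, which is the stated product.

Let $Y=\max_{j\ne k}g_i^j$. Then $q(t)=\mathbb Ee^{-tY}$ and

$$
\mathbb E\bigl[g_i^k\mathbf 1\{\theta_i^k>t\}\bigr]=\mathbb E\bigl[(1+tY)e^{-tY}\bigr]=q(t)(1+m(t)).
$$

Consider the levels $u_r=2^{-r}u$, $r\ge0$, that are at least $1$. They satisfy

$$
\frac{q(u_r)}{q(u)}\ge\frac{1+u}{1+u_r}\ge2^{r-1}.
$$

Count the cells with $\theta_i^k>u_r$, $g_i^k\le2(1+m(u))$ and $h_i^k\ge\beta\log2$. By Markov's inequality and the independence of $h_i^k$, each cell qualifies with probability at least $q(u_r)/4$. The count is therefore binomial with mean at least $2^{r-3}n$. By Chernoff's bound it is at least $2^{r-4}n$, except with probability at most $e^{-2^rn/64}$.

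Every $t\in[1,u]$ lies in $(u_r/2,u_r]$ for one of these levels. If none of the counts fails, then

$$
t\,\eta^k(t)\ge2^{-r-1}u\cdot2^{r-4}n\cdot\frac{\beta\log2}{2(1+m(u))}.
$$

This implies (9), since $(\log2)/64>1/100$. ∎

For fixed $\varepsilon\in(0,1/2)$ put

$$
T_+=(1+\varepsilon)T,\qquad T_-=\max\{1,(1-\varepsilon)T\},\qquad c_\pm=\frac ab(T_\pm-1).
$$

Then $\gamma^*+c_\pm=(1+O(\varepsilon))(\gamma^*+c)$.

**Lemma 4.** *(i) If $K\to\infty$, then $Fq(T_+)\to0$, and the following event holds w.h.p.:*

$$
\mathcal G=\{t\,\eta^k(t)\ge K^{\varepsilon/2}T\ \text{ for all }k\text{ and all }1\le t<T_-\}.
$$

*(ii) If $K$ is fixed, define for $0<\delta\le1$*

$$
\mathcal G_\delta=\{t\,\eta^k(t)\ge\beta T/(200K)\ \text{ for all }k\text{ and all }1\le t\le\delta T\}.
$$

*Then $\lim_{\delta\to0}\liminf_{F\to\infty}\mathbb P(\mathcal G_\delta)=1$.*

*Proof.* (i) Write $m=m(T)\ge\log K-1$. Since $Fq(T)\le1$,

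$$
Fq(T_+)\le\exp\Bigl(-\int_T^{T_+}\frac{m(s)}s\,ds\Bigr)\le(1+\varepsilon)^{-m}\to0 .
$$

If $T_-=1$, the event $\mathcal G$ is vacuous. Otherwise $Fq(T)=1$, and

$$
n=Fq(T_-)=\exp\Bigl(\int_{T_-}^T\frac{m(s)}s\,ds\Bigr)\ge e^{\varepsilon m}\ge(K/e)^\varepsilon .
$$

Apply (9) with $u=T_-$. The failure probabilities, summed over the $K$ carriers, tend to zero. The right side of (9) is at least $\beta Te^{\varepsilon m}/(200(1+m))$, which exceeds $K^{\varepsilon/2}T$ for large $K$.

(ii) Here $q(t)\sim d!\,t^{-d}$ as $t\to\infty$, so $T\sim(d!F)^{1/d}$. Apply (9) with $u=\delta T$. We have $n\to\delta^{-d}$ and $1+m(u)\le K$, and $un\ge T/2$ for large $F$. The limiting bound on the failure probability vanishes as $\delta\to0$. ∎

### A. Proof of Proposition 1

*Lower bound.* The variables

$$
Z_k=\min\Bigl\{\frac{g_0^k}{x_c},\ \frac{h_0^k}{T_+-1}\Bigr\}
$$

are i.i.d. exponential with mean $a/(x_c+c_+)$. Choose $k$ maximizing $Z_k$ and use the power $p=1/Z_k$. Then $g_0^kp\ge x_c$ and $t\ge T_+$.

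This choice is independent of the small cells' gains, so $\mathbb P(\eta^k(T_+)>0)\le Fq(T_+)\to0$. Hence $\Gamma\ge x_c$ w.h.p. By (3), w.h.p.

$$
U\ge f(x_c)\max_kZ_k\ge(1-\varepsilon)\frac{f(x_c)}{x_c+c_+}\,a\log K\ge(1-C\varepsilon)\,a\,\Phi(c)\log K .
$$

*Upper bound.* W.h.p. the event $\mathcal G$ holds and $\max_kW_k\le(1+\varepsilon)\log K$. For pairs $(k,p)$ with $t<T_-$, (7) then gives

$$
\frac{f(\Gamma)}p\le\frac{C\log K}{K^{\varepsilon/2}T}=o(1/T). \tag{10}
$$

By the lower bound, such pairs are not optimal when $\varepsilon$ is small. For pairs with $t\ge T_-$, (6) and (3) give

$$
\frac{f(\Gamma)}p\le aW_k\frac{f(\Gamma)}{\Gamma+c_-}\le(1+C\varepsilon)\,a\,\Phi(c)\log K. \tag{11}
$$

Letting $\varepsilon\to0$ proves the first claim.

*The operating point.* Suppose $c\to\bar c$. By the lower bound and (11), w.h.p. every optimal pair satisfies

$$
\frac{f(\Gamma)}{\Gamma+c_-}\ge(1-C\varepsilon)\Phi(c).
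$$

The left side is at most $f(\Gamma)/\Gamma$. So $\Gamma$ lies in a compact subset of $(0,\infty)$ that is the same for all small $\varepsilon$. Since $c_-=\bar c+O(\varepsilon)+o(1)$, continuity and the uniqueness of the maximizer give $\Gamma\to x_{\bar c}$ in probability.

From $p=f(\Gamma)/U$ we get $ap\log K\to x_{\bar c}+\bar c$. Moreover,

$$
\frac{g_0^k}{a\log K}\ge\frac\Gamma{ap\log K},\qquad
\frac{h_0^k}{b\log K}\ge\frac{c_-}{ap\log K}.
$$

The left sides add up to $W_k/\log K\le1+\varepsilon$. W.h.p. the right sides are within $O(\varepsilon)$ of the two claimed limits, which add up to $1$. Both limits follow. ∎

### B. Proof of Proposition 2 and Corollary 1

*The limit is finite.* The increments of $S_{k,n}$ have mean $\beta/d$. Almost surely, $S_{k,n}\sim\beta n/d$ and $A_{k,n}\sim n$. Since $f(x)=o(x)$ at zero, the terms defining $V$ tend to zero as $n\to\infty$. So the maximum is attained, finite and positive.

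*Levels $t\ge\delta T$.* By (8), dominated convergence and $T^d\sim d!F$,

$$
F\,\mathbb P(\theta_i^k>sT,\ w_i^k>y)\to s^{-d}(1+y/\beta)^{-K}\qquad(s>0,\ y\ge0). \tag{12}
$$

Fix $\delta\in(0,1]$. Once $\delta T\ge1$, a cell has $\theta_i^k>\delta T$ for at most one $k$. The number of cells having such a $k$ is binomial, with mean tending to $K\delta^{-d}$. Given this number, their triples $(k,\theta_i^k/T,w_i^k)$ are i.i.d., with a law that converges by (12).

Thus the $K$ finite configurations of points $(\theta_i^k/T,w_i^k)$ with first coordinate above $\delta$ converge jointly to independent Poisson configurations. On carrier $k$, the limiting first coordinates are the numbers $A_{k,l}^{-1/d}$ that exceed $\delta$. The second coordinates are the corresponding increments of $S_{k,l}$.

Let $V_F(\delta)$ be the maximum of $Tf(\Gamma)/p$ over pairs with $t\ge\delta T$. For $t=sT$,

$$
\frac{Tf(\Gamma)}p=\frac{h_0^k}{s-1/T}\,f\!\left(\frac{\rho_k(1-1/t)}{1/t+\gamma^*\eta^k(t)}\right).
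$$

By Skorokhod's representation we may assume that the configurations converge almost surely, with the macro cell's gains held fixed. The limiting first coordinates are distinct and differ from $\delta$. On the interval of $s$ where exactly $n$ points exceed $s$, the factor $f(\cdot)$ converges uniformly to $f(\rho_k/(\gamma^*S_{k,n}))$. This includes $n=0$. The endpoints of these finitely many intervals also converge. Therefore $V_F(\delta)$ converges in distribution to

$$
V(\delta)=\max_k\ \sup_{s\ge\delta}\ \frac{h_0^k}s\,f\!\left(\frac{\rho_k}{\gamma^*S_{k,n_k(s)}}\right),
$$

where $n_k(s)=\#\{l:A_{k,l}^{-1/d}>s\}$. As $\delta\downarrow0$, $V(\delta)$ increases to $V$.

*Levels $t\le\delta T$.* On $\mathcal G_\delta$ we have $t\eta^k(t)\ge T/C$. Hence $\eta^k(t)\ge1/(C\delta)$ and $\Gamma\le C\delta\rho_k$. By (7),

$$
\frac{Tf(\Gamma)}p\le R(\delta):=C\max_k\Bigl(g_0^k\sup_{0<x\le C\delta\rho_k}\frac{f(x)}x\Bigr).
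$$

The variable $R(\delta)$ does not depend on $F$, and it tends to zero almost surely as $\delta\to0$. On $\mathcal G_\delta$,

$$
V_F(\delta)\le TU\le\max\{V_F(\delta),R(\delta)\}.
$$

Letting $F\to\infty$ and then $\delta\to0$ shows that $TU$ converges in distribution to $V$.

Since $V>0$, for small $\delta$ and large $F$ every optimal pair has $t>\delta T$ with probability close to one. The cells sharing its carrier then have $\theta_i^k>\delta T$. The number of such cells over all carriers has bounded mean. This proves Proposition 2.

For Corollary 1, every sequence of pairs $(F,K)$ has a subsequence of one of three types: $K\to\infty$; $K$ constant and $F\to\infty$; or both constant. Along it, $TU/\log K$ and its reciprocal are bounded in probability. This follows respectively from Proposition 1, from Proposition 2, and from $0<U<\infty$. Hence no sequence can violate the corollary with $C\to\infty$. ∎

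### C. Proof of Proposition 3

*Step 1: form of the equilibria.* By Lemma 1, at a Nash equilibrium the macro cell has SINR $\gamma^*$ and the same power $p$ on each of its active carriers. Let $k$ be one of them, let $S$ be the set of small cells using $k$, and put $w=\sum_{i\in S}w_i^k$. Then

$$
p\,\bigl(g_0^k-(\gamma^*)^2h_0^kw\bigr)=\gamma^*(1+\gamma^*w).
$$

Given all other gains, the positive solution $p(k,S)$, where it exists, is strictly decreasing in $g_0^k$. There are finitely many pairs $(k,S)$. So almost surely $p(k,S)\ne p(j,S')$ whenever $j\ne k$, and $1+h_0^kp(k,S)$ differs from every $\theta_i^k$. The gains of each small cell are also almost surely distinct.

Hence, at every equilibrium, the macro cell uses a single carrier $k$, each small cell has a unique best response, and $\Gamma^k(p)=\gamma^*$. The last condition reads

$$
\rho_k=r_k(t):=\frac{\gamma^*\bigl(1+\gamma^*t\,\eta^k(t)\bigr)}{t-1}. \tag{13}
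$$

The function $r_k$ is strictly decreasing on $(1,\infty)$, with finitely many downward jumps. So (13) has at most one root $t_k$. Let $\mathcal B$ be the set of carriers with a root, and let $\mathcal E\subseteq\mathcal B$ be the set of those that support an equilibrium. Then $N=|\mathcal E|$.

When the macro cell uses only $k$, the interference on any other carrier $j$ is at least $\gamma^*\eta^j(1)$. By Lemma 1, a carrier $k\in\mathcal B$ with $\eta^k(t_k)=0$ belongs to $\mathcal E$ provided that

$$
g_0^k\ge\max_{j\ne k}\frac{g_0^j}{1+\gamma^*\eta^j(1)}. \tag{14}
$$

*Step 2: the density of the root.* With $\kappa=b/a$, the variable $\rho_k$ has density $\kappa/(1+\kappa y)^2$. Condition on the small cells' gains and write $\eta=\eta^k(t)$. Between jumps, $|r_k'(t)|=\gamma^*(1+\gamma^*\eta)/(t-1)^2$. By a change of variables, $t_k$ has the sub-probability density

$$
\frac{\kappa\gamma^*(1+\gamma^*\eta)}{\bigl(t-1+\kappa\gamma^*+\kappa(\gamma^*)^2t\eta\bigr)^2}\le\frac C{t^2(1+\gamma^*\eta)}. \tag{15}
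$$

The inequality holds because the expression being squared is at least $\min(1,\kappa\gamma^*)\,t(1+\gamma^*\eta)$.

*Step 3: counting equilibria.* By passing to subsequences we may assume that $K$ is fixed or that $K\to\infty$.

If $K$ is fixed, then $\Lambda\to0$. On $\mathcal G_\delta$, (15) bounds the conditional mean of $|\mathcal B|$ by

$$
C\int_1^{\delta T}\frac{dt}{tT}+C\int_{\delta T}^\infty\frac{dt}{t^2}\longrightarrow0 .
$$

Letting $\delta\to0$ shows that $N=0$ w.h.p.

Now let $K\to\infty$. By (5), $\liminf T\ge1+\delta_0$. Take $\varepsilon$ small enough that eventually $T_->1$. Work on the event $\mathcal G'=\mathcal G\cap\{\max_jg_0^j\le2a\log K\}$, which holds w.h.p. There the right side of (14) is at most

$$
\zeta=\frac{2a\log K}{\gamma^*K^{\varepsilon/2}T}=o(1/T).
$$

Let $\mathcal C=\{k:1+\gamma^*/\rho_k>T_+\}$. Its size is binomial with $K$ trials and mean

$$
\frac{K\gamma^*}{\gamma^*+c_+}=(1+O(\varepsilon))\Lambda .
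$$

If $k\in\mathcal C$ and $\eta^k(T_+)=0$, then $t_k=1+\gamma^*/\rho_k$ solves (13). If also $g_0^k\ge\zeta$, then $k\in\mathcal E$. The set $\mathcal C$ is independent of the small cells' gains, so

$$
\mathbb E\bigl[|\mathcal C\setminus\mathcal E|\,\mathbf 1_{\mathcal G'}\bigr]\le\mathbb E|\mathcal C|\cdot Fq(T_+)+K\zeta/a=o(\Lambda). \tag{16}
$$

A carrier in $\mathcal B\setminus\mathcal C$ has $t_k\le T_+$ or $\eta^k(T_+)>0$. Integrate (15) over $(1,T_-)$, $[T_-,T_+]$ and $(T_+,\infty)$. On the first range use $\mathcal G$, which depends only on the small cells' gains. This gives

$$
\mathbb E\bigl[|\mathcal B\setminus\mathcal C|\,\mathbf 1_{\mathcal G}\bigr]\le\frac{CK}T\Bigl(K^{-\varepsilon/2}\log T+\varepsilon+Fq(T_+)\Bigr). \tag{17}
$$

We also have

$$
|\mathcal C|-|\mathcal C\setminus\mathcal E|\le N\le|\mathcal B|\le|\mathcal C|+|\mathcal B\setminus\mathcal C|. \tag{18}
$$

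If $\Lambda\to0$, then $K/T\to0$. Writing $\log T=\log K+\log(T/K)$ shows that (17) tends to zero. So $N=0$ w.h.p.

If $\Lambda$ is bounded below, then $T=O(K)$ and (17) is at most $(C\varepsilon+o(1))\Lambda$. Apply the Poisson approximation to the binomial variable $|\mathcal C|$ when $\Lambda\to\lambda$, and the law of large numbers when $\Lambda\to\infty$. Bound the error terms in (18) by (16), (17) and Markov's inequality, and let $\varepsilon\to0$. This proves part 1. It also gives $N\sim_P\Lambda$ and $|\mathcal B|\sim_P\Lambda$ when $\Lambda\to\infty$.

*Step 4: the best equilibrium.* Let $\Lambda\to\infty$. The set $\mathcal B$ depends only on the $\rho_k$ and on the small cells' gains, so it is independent of the $W_k$. Hence $\max_{k\in\mathcal B}W_k\sim_P\log\Lambda$.

By (10), w.h.p. equilibria with $t_k<T_-$ give utility $o(1/T)$. By (6), the others give at most $aW_kf(\gamma^*)/(\gamma^*+c_-)$. This proves the upper bound on $U^{NE}$ up to a factor $1+O(\varepsilon)$.

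For the lower bound, consider the carriers with

$$
T_+<1+\gamma^*/\rho_k\le(1+2\varepsilon)T .
$$

Their number is binomial with mean of order $\varepsilon\Lambda$. Choose the one with the largest $W_k$, so that $W_k\sim_P\log\Lambda$. This choice is independent of the small cells' gains, so $\eta^k(T_+)=0$ w.h.p. Then $p=\gamma^*/g_0^k$ corresponds to a root of (13), and equality in (6) gives

$$
\frac1p\ge(1-C\varepsilon)\frac{aW_k}{\gamma^*+c}.
$$

In particular $g_0^k=\gamma^*/p>\zeta$ w.h.p., so $k\in\mathcal E$. The macro cell's utility at this equilibrium is $f(\gamma^*)/p$. Letting $\varepsilon\to0$ completes the proof. ∎

### D. Proof of Proposition 4

The proof of Lemma 2 applies with $\Gamma^k(p)=g_0^kp/(1+I^k(p))$, where

$$
I^k(p)=\gamma^*\sum_iw_i^k\,(1+H_i^kp)\,\mathbf 1\{\theta_i^k>1+H_i^kp\}.
$$

Put $P=F^{1/\nu}$.

*Lower bound.* Conditioning on $g_i^k$ gives

$$
\mathbb E\bigl[w_i^k\mathbf 1\{\theta_i^k>t\}\bigr]=\beta\int_0^\infty z^{-1}e^{-z}(1-e^{-z/t})^d\,dz\le\beta(d-1)!\,t^{-d}.
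$$

Thus $\mathbb EI^k(p)\le CF\,\mathbb E(1+Hp)^{1-d}$, where $H$ has the law of $H_i^k$. There are two cases.

- If $\mu>d-1$, then $\mathbb EH^{1-d}<\infty$, so $\mathbb E(1+Hp)^{1-d}\le Cp^{1-d}$.
- If $\mu<d-1$, then $\mathbb E(1+Hp)^{1-d}\le C\int_0^\infty y^{\mu-1}(1+yp)^{1-d}\,dy\le Cp^{-\mu}$.

In both cases $\mathbb EI^1(P)\le CFP^{1-\nu}=CP$. Hence $1/\Gamma^1(P)$ is bounded in probability. Since $PU\ge f(\Gamma^1(P))$, so is $1/(PU)$.

*Upper bound.* Powers $p\ge\delta P$ give utility at most $1/(\delta P)$. Any power gives utility at most $\Phi(0)g_0^k/(1+I^k(p))$. It therefore suffices to show, for each $k$, that

$$
I^k(p)\ge P/C\qquad\text{for all }0<p\le\delta P,
$$

with probability tending to one as $F\to\infty$ and then $\delta\to0$.

If $\nu=\mu+1$, count the cells with $H_i^k\le1/P$, $\theta_i^k>2$ and $w_i^k\ge1$. The count is binomial with mean of order $FP^{-\mu}=P$. Each such cell contributes at least $\gamma^*$ to $I^k(p)$ for all $p\le P$, which proves the claim.

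If $\nu=d$, keep only the cells with $H_i^k\in[1,2]$. W.h.p. their number $F'$ is of order $F$. Let $\tilde\eta^k$ be $\eta^k$ restricted to these cells. With $t=1+2p$,

$$
I^k(p)\ge\tfrac12\gamma^*\,t\,\tilde\eta^k(t).
$$

Condition on the $H_i^k$ and apply Lemma 3 to these cells with $u=3\delta P$, which exceeds $1+2\delta P$ for large $F$. Here $n=F'q(u)$ is of order $\delta^{-d}$. So (9) gives $t\tilde\eta^k(t)\ge\delta^{1-d}P/C\ge P/C$, with a failure probability that vanishes as $\delta\to0$. ∎
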